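# Causal Mediation by Revealed Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural experiment reveals the total effect of a treatment, but not the part that runs through a mediator which people choose for themselves. Existing methods recover that part by restricting how one person's outcomes, or ranks, are related with and without treatment. This paper determines what is possible when treatment moves choices by changing their returns, and the joint distribution of those returns is unrestricted. Given minimal heterogeneity, ideal experiments identify a parameter lying between the two natural indirect effects if and only if people follow a Roy model. Under every other choice rule, even the sign of mediation is unidentified. In a Roy model, exactly one average of individual effects qualifies. A single scalar instrument identifies it, for a mediator of any dimension, with unobserved costs, and without monotonicity or rank invariance. I also characterise which cost instruments do this. For a binary mediator I give sharp bounds on the natural effects, and a design that point identifies their average.

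---

People respond to the treatments they are given. A lottery for school places or equipment changes what can be gained from studying or working, and the winners adjust. How much of the lottery's effect is due to the adjustment? Causal Mediation (CM) is the framework for this question. It is hard to apply because it involves an outcome that is never seen: the outcome with treatment, at the choice made without it.

Hogan-Hennessy (2025) shows that conventional CM is biased when the mediator is chosen on costs and benefits, as in the Roy (1951) model. He removes the bias with a cost instrument and the mediator's Marginal Treatment Effect (MTE). In his outcome equations the error terms do not depend on treatment, so treatment changes the return to the mediator equally for everyone with the same covariates. Without that restriction, the MTE formula can have the wrong sign.

This paper asks which models of choice identify mediation when returns are unrestricted. The answer is that Roy selection, which defeats conventional CM, is the only behaviour that does. There are three parts.

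1. **Behaviour.** The Roy model is necessary and sufficient for ideal experiments to identify any parameter between the two natural indirect effects (Theorem 1).
2. **Estimand.** Only one average of individual effects has this property. It is the mean change in the cost that people choose to bear (Theorem 2).
3. **Instrument.** An instrument that shifts prices or scales stakes identifies this effect, although costs are unobserved (Theorem 3). Among instruments that make the mediator dearer, no other kind does (Theorem 4).

These results have limits. Treatment must leave tastes and unobserved costs unchanged, and the instrument must be able to switch the mechanism off. The natural effects themselves are in general only bounded (Theorem 5).

Natural effects are due to Robins and Greenland (1992) and Pearl (2001). Randomising both treatment and mediator does not identify them (Imai, Tingley and Yamamoto 2013). Point identification has used ignorability (Imai, Keele and Yamamoto 2010), a scalar selection error shared by both treatment states (Frölich and Huber 2017; Hogan-Hennessy 2025), or assumptions on latent susceptibility markers (Nabi and Benkeser 2026). Interventional effects need less, but can be non-zero when nobody has an indirect effect (Miles 2023). Kwon and Roth (2024) test for full mediation and give bounds.

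The tools used here are classical. Theorem 1 reduces to cyclical monotonicity (Rockafellar 1966; Rochet 1987), and Theorem 2 adapts the payoff equivalence argument of Holmström (1979). Theorem 3 is an envelope calculation (Milgrom and Segal 2002). Its price version is the weak complementarity argument of Mäler (1974). Related calculations recover costs in the separable Roy model (Eisenhauer, Heckman and Vytlacil 2015) and in climate adaptation (Carleton et al. 2022). That literature assumes optimisation in order to measure welfare. To my knowledge, the necessity and uniqueness results for mediation are new.

Section 1 gives an example, and Section 2 sets out the framework. Section 3 characterises the behaviour and the estimand, and Section 4 the instruments. Section 5 treats the natural effects, Section 6 covers estimation, and Section 7 concludes. Proofs are in the appendix.

## 1. Mechanisms in a Laptop Lottery

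A lottery gives laptops to half of a group of workers. Each worker then decides whether to take an evening course at a randomly assigned fee $p$. Earnings are normalised to zero without the course. With it they are $\Delta_i(z)$, where $z=1$ for winners. A worker enrols if $\Delta_i(z)\ge C_i+p$.

Half of the workers enjoy studying and have $C_i=-1$. The rest have $C_i=3$. In both groups, $\Delta_i(0)-C_i$ is uniform on $[-2,2]$. A laptop raises the return by $1/2$ in the first group, and does nothing in the second. So the mediator is monotone in treatment, and the fee is a valid instrument.

At a zero fee, winning raises enrolment from $1/2$ to $9/16$ and raises mean earnings by $5/64$. All of the new students enjoy studying, and they lose earnings by enrolling. The two natural indirect effects are $-5/64$ and $-3/64$, with average $-4/64$.

The fee moves both groups equally, so near a zero fee the MTE is $p+1$ in both arms. Integrating it between the two enrolment rates, and averaging over arms, gives $+4/64$. The MTE formula reports a mediated share of 80%, when the true share is $-80\%$. The instrument and the treatment move different people.

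## 2. Causal Mediation (CM)

### 2.1 Choice models

Write $Z_i\in\{0,1\}$ for the treatment, $W_i$ for an instrument, and $Y_i(z,d)$ for potential outcomes. The mediator takes values $d$ in an arbitrary set $\mathcal D$, so it may be binary, continuous, or a bundle of decisions.

Let $G_i(z,d)$ be the expectation of $Y_i(z,d)$ given what person $i$ knows when choosing. Perfect foresight is the case $G_i=Y_i$. Call the function $G_i(z)=G_i(z,\cdot)$ a *return profile*.

**Definition 1.** A *choice model* consists of a set $\Theta$ of traits, a set $\mathcal G$ of real functions on $\mathcal D$, and a rule $\chi$, with
$$D_i(z,w)=\chi\big(G_i(z),\theta_i,w\big).$$
A *population* is any distribution of $(\theta_i,G_i(0),G_i(1))$ on $\Theta\times\mathcal G\times\mathcal G$.

The trait $\theta_i$ holds tastes, costs and habits. It is known to the person, unobserved by the researcher, and may depend on the returns in any way. The only link between the two treatment states is that the trait and the rule are the same in both.

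The pair $(Z_i,W_i)$ is independent of each person's information and potential outcomes. The data are the distributions of $D_i=D_i(Z_i,W_i)$ and $Y_i=Y_i(Z_i,D_i)$ at each value of $(Z_i,W_i)$. Everything may be read as conditional on covariates. All quantities that are averaged are assumed jointly measurable and integrable.

### 2.2 CM effects

At instrument value $w$, the average total effect and the natural indirect effects are
$$\mathrm{ATE}(w)=\mathbb E\big[Y_i(1,D_i(1,w))-Y_i(0,D_i(0,w))\big],$$
$$\mathrm{AIE}_z(w)=\mathbb E\big[Y_i(z,D_i(1,w))-Y_i(z,D_i(0,w))\big],\qquad z=0,1.$$
The natural direct effects are $\mathrm{ATE}-\mathrm{AIE}_z$. By iterated expectations, $G_i$ can replace $Y_i$ in each formula, and individual effects are defined using $G_i$.

The two indirect effects differ only in the treatment state used to value the change in the mediator. Hogan-Hennessy (2025) studies a weighted average of them. Any number between them has a claim to measure mediation. When they share a sign, the direction of the mechanism is unambiguous.

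## 3. Identification Requires Selection on Costs and Benefits

This section fixes $w$ and drops it from the notation. Populations have finite support.

### 3.1 Which behaviour identifies CM effects?

Call two populations *indistinguishable* if they have the same distribution of $(\theta_i,G_i(z))$ for $z=0$, and likewise for $z=1$. Such populations look the same in an ideal experiment, one which reveals each person's trait and entire return profile in the assigned arm.

**Definition 2.** A choice model is a *Roy model* if there are costs $A(d,\theta)\in(-\infty,\infty]$, finite at chosen values, such that
$$\chi(g,\theta)\in\arg\max_{d}\ \{g(d)-A(d,\theta)\}\quad\text{for all }g,\theta.$$
I also use the name when this holds for all $g,\theta$ with $-g$ in place of $g$. The outcome is then a bad, and I change its sign.

Say that *gains are heterogeneous* if choices do not reveal gains exactly. Formally, for some $\theta$ there are profiles $g,g''$ that choose $d$ and a profile $g'$ that chooses $d'$, with
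$$g(d')-g(d)\ne g''(d')-g''(d).$$

**Theorem 1.** *In a choice model with heterogeneous gains, the following are equivalent.*

*(a) The model is a Roy model.*

*(b) There is a parameter that is equal across indistinguishable populations, and always lies weakly between $\mathrm{AIE}_0$ and $\mathrm{AIE}_1$.*

*(c) There are no two indistinguishable populations with both natural indirect effects positive in one, and both negative in the other.*

Proof: see Appendix A.1.

The parameter in (b) may be any function of the population, linear or not. The theorem needs no structure on $\mathcal D$ or $\mathcal G$, and no continuity of the rule.

It rules out many reasonable rules. For example, suppose people take a binary mediator when it raises earnings by at least 10%. They follow a Roy model for log earnings, but not for earnings in levels. Mediation in levels is then not identified, even in sign.

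Sufficiency comes from revealed preference. Each choice is weakly better than the other in its own treatment state, so
$$G_i(0,D_i(1))-G_i(0,D_i(0))\ \le\ A(D_i(1),\theta_i)-A(D_i(0),\theta_i)\ \le\ G_i(1,D_i(1))-G_i(1,D_i(0)).\tag{1}$$
The outer terms mix the two treatment states. The middle term is a difference of two quantities that each belong to one state. Define the *revealed indirect effect* and *revealed direct effect* by
$$\mathrm{RIE}=\mathbb E\big[A(D_i(1),\theta_i)-A(D_i(0),\theta_i)\big],\qquad \mathrm{RDE}=\mathrm{ATE}-\mathrm{RIE}.$$
Then $\mathrm{AIE}_0\le\mathrm{RIE}\le\mathrm{AIE}_1$. The RIE equals the natural indirect effect whenever its two versions agree. In particular, it is zero when nobody has an indirect effect.

Assuming mediator monotonicity does not remove the need for this behaviour.

**Proposition 1.** *Let $\mathcal D=\{0,1\}$, and require (b) only among populations with $D_i(0)\le D_i(1)$. Take any $\theta$ for which the gain $g(1)-g(0)$ varies among takers and varies among refusers. Then some cutoff weakly separates the gains of takers from the gains of refusers.*

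Proof: see Appendix A.2.

### 3.2 Which effect is identified?

**Theorem 2.** *Consider a Roy model with $\mathcal G$ convex. Let $\tau(\theta,g_0,g_1)$ be an individual effect that lies between that person's two natural indirect effects. The mean of $\tau$ is equal across all indistinguishable populations if and only if $\tau$ is the middle term of (1). Moreover,*
$$\mathrm{RDE}=\int_0^1\mathbb E\big[Y_i(1,D_i^t)-Y_i(0,D_i^t)\big]\,dt,\qquad D_i^t=\chi\big((1-t)G_i(0)+tG_i(1),\theta_i\big).\tag{2}$$

Proof: see Appendix A.3.

Here $D_i^t$ is the choice of someone who knows only that they will be treated with probability $t$. The integrand is therefore the treatment effect in a blind trial, where behaviour cannot respond to assignment (compare Chassang, Padró i Miquel and Snowberg 2012). The RDE averages these blind effects, as in the value of Aumann and Shapley (1974).

## 4. Solving Identification with One Instrument

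Real experiments do not reveal costs. This section shows how an instrument recovers the mean change in costs. The instrument takes values in $(0,1]$, and $w=1$ is the setting of interest.

### 4.1 Identification of the revealed effects

**Assumption IV–1.** Prices and stakes.
$$D_i(z,w)\in\arg\max_d\ \big\{s(w)G_i(z,d)-C_i(d)-c(w,d)\big\}.$$
The stake $s>0$ and the price schedule $c$ are known and continuously differentiable in $w$, with $s(1)=1$. The derivative $\dot c=\partial c/\partial w$ is bounded on $[a,1]\times\mathcal D$ for each $a>0$. The variable $\bar G_i=\sup_{z,d}|G_i(z,d)|$ is integrable.

The real-valued function $C_i(\cdot)$ is unobserved, and its dependence on the returns is unrestricted. At each $w$, this is a Roy model with cost $(C_i+c)/s$.

**Assumption IV–2.** The instrument can switch off the mechanism.
$$s(a)\,\mathbb E\big[\bar G_i\,\mathbf 1\{D_i(0,a)\ne D_i(1,a)\}\big]\to0\quad\text{as }a\downarrow0.$$

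This holds if the stake tends to zero. It also holds if $s$ is bounded and, in both arms, the probability of one default choice tends to one. Both conditions can be checked.

Define the observed contrast
$$K(w)=\mathbb E[\dot c(w,D_i)\mid Z_i=1,W_i=w]-\mathbb E[\dot c(w,D_i)\mid Z_i=0,W_i=w].$$

**Theorem 3.** *Under IV–1 and IV–2, the revealed effects are identified:*
$$\mathrm{RDE}(1)=\lim_{a\downarrow0}\left\{s(a)\,\mathrm{ATE}(a)+\int_a^1\big[s'(w)\,\mathrm{ATE}(w)-K(w)\big]\,dw\right\}.\tag{3}$$

Proof: see Appendix A.4.

Two cases are especially simple.

*A price instrument.* Let $s=1$, and let people pay a price $p$ per unit of a bounded quantity $e(d)$. Write $F(p)$ for the effect of treatment on the mean of $e(D_i)$. If everyone chooses the default at the price $\bar p\le\infty$, then
$$\mathrm{RDE}(p)=\mathrm{ATE}(\bar p)+\int_p^{\bar p}F(t)\,dt.\tag{4}$$
For instance, $d$ may list every medical service used, with $e(d)$ total spending and $p$ the coinsurance rate. One instrument then handles all of the services together.

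*A stake instrument.* Let people keep a share $w$ of the outcome, as under a piece rate, so that $s(w)=w$ and $c=0$. Then
$$\mathrm{RDE}(1)=\int_0^1\mathrm{ATE}(w)\,dw.\tag{5}$$
The mediator need not be observed. People may also value the outcome differently, because a positive personal weight on it can be absorbed into $C_i$.

Formula (4) needs prices in outcome units. If a common conversion rate is unknown, it multiplies the integral. A low price at which everyone again makes the same choice identifies that rate, since $\mathrm{RDE}=\mathrm{ATE}$ there, provided the integral from that price is non-zero.

### 4.2 Which instruments identify them?

Both assumptions are needed. Let $\mathcal D$ and $\Theta$ be finite, let $\mathcal G=\mathbb R^{\mathcal D}$, and consider all populations with bounded returns. People maximise $g(d)-A(d,\theta,w)$. The function $A$ is known, but $\theta_i$ is unobserved.

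A default choice $d=0$ costs nothing and loses ties. Every other cost is continuously differentiable and strictly decreasing in $w$. Thus, moving away from $w=1$ makes the mediator dearer, in an otherwise arbitrary way.

**Theorem 4.** *(i) Suppose all non-default costs tend to infinity as $w\downarrow0$. Then $\mathrm{RIE}(1)$ is identified in every population if and only if, for each $w$, there are numbers $s(w)$ and $c(w,d)$ with*
$$s(w)A(d,\theta,w)=A(d,\theta,1)+c(w,d)\quad\text{for all }d,\theta.\tag{6}$$

*(ii) Suppose instead that costs are bounded. Then it is identified in every population if and only if $A(d,\theta,1)$ does not depend on $\theta$.*

*In either case, when the condition fails, two populations generate the same data while both natural indirect effects are positive in one and negative in the other.*

Proof: see Appendix A.5.

When costs at $w=1$ vary across people, condition (6) is IV–1. It allows the cost of a binary mediator to be $\theta+p$ or $\theta p$. It rules out $\theta_1+\theta_2p$ with two freely varying traits, however much the price varies.

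## 5. Natural Effects with a Binary Mediator

Return to a binary mediator, with a price $p$ that varies over $\mathbb R$. Put $\Delta_i(z)=G_i(z,1)-G_i(z,0)$ and $V_z=\Delta_i(z)-C_i$, so that $D_i(z,p)=\mathbf 1\{V_z\ge p\}$.

Take-up identifies the distribution of each reservation price $V_z$. Let $Q_z$ be its non-increasing quantile function, which is the inverse demand curve. At a given $p$, write $\pi_z=\Pr(V_z\ge p)$ and
$$L_z=\int_{\pi_{1-z}}^{\pi_z}(Q_z(u)-p)\,du,\qquad U_z=\int_0^{\pi_z}(Q_z(u)-p)\,du-\int_{1-\pi_{1-z}}^1(Q_z(u)-p)\,du.$$

**Theorem 5.** *(i) At each price,*
$$\mathrm{AIE}_1-\mathrm{RIE}\in[L_1,U_1],\qquad \mathrm{RIE}-\mathrm{AIE}_0\in[L_0,U_0].$$
*Given take-up rates and mean outcomes at all prices, each interval is the closure of the identified set.*

*(ii) Let $f$ be a density for prices that is $\ell$-Lipschitz on an interval containing all reservation prices. Then*
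$$\left|\int\left(\frac{\mathrm{AIE}_0(p)+\mathrm{AIE}_1(p)}2-\mathrm{RIE}(p)\right)f(p)\,dp\right|\le\frac{\ell}{12}\,\mathbb E\,|\Delta_i(1)-\Delta_i(0)|^3.$$

Proof: see Appendix A.6.

Suppose half of the population is treated, and prices are assigned independently with density $f$. The average of natural effects in (ii) is then the estimand of Hogan-Hennessy (2025). It is identified up to an error of third order in the interaction between treatment and mediator.

If prices are uniform on an interval containing the reservation prices, then $\ell=0$. That estimand is then point identified, without monotonicity, rank invariance or homogeneous direct effects.

## 6. Estimation of the Revealed Effects

Suppose IV–1 extends to $[0,1]$, allowing $s(0)=0$, and IV–2 holds exactly at $a=0$. Let $Z_i$ be independent of $W_i$, with known $\rho=\Pr(Z_i=1)\in(0,1)$. Let $W_i$ have known atoms at $0$ and $1$, and a known density $f$, bounded away from zero, between them. Set
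$$\widehat{\mathrm{RDE}}=\frac1n\sum_{i=1}^n\frac{Z_i-\rho}{\rho(1-\rho)}\left[\frac{\mathbf 1\{W_i=0\}\,s(0)Y_i}{\Pr(W_i=0)}+\mathbf 1\{0<W_i<1\}\frac{s'(W_i)Y_i-\dot c(W_i,D_i)}{f(W_i)}\right].$$

Conditioning on $W_i$ shows that each summand has mean equal to the expression in (3) at $a=0$. With independent sampling and $\mathbb E[Y_i^2]<\infty$, the estimator is therefore unbiased and $\sqrt n$-asymptotically normal, whatever the dimension of the mediator. Subtracting it from the difference in means at $W_i=1$ estimates the RIE.

In the laptop lottery, a prohibitive fee gives $\mathrm{ATE}=0$. The area between the two enrolment curves over positive fees is $9/64$. Formula (4) gives $\mathrm{RIE}=5/64-9/64=-4/64$, which is the correct average.

## 7. Summary and Concluding Remarks

When treatment works on choices through their returns, and those returns are unrestricted, selection on costs and benefits is the exact condition for identifying mediation. It determines one average indirect effect, and one instrument for prices or stakes recovers it.

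Some treatments, such as insurance, also change the mediator's price by a known amount. They can be analysed in two steps: a treatment at a fixed price, and a price change whose effect is wholly indirect. The resulting decomposition can depend on the order of the steps. Treatments that change tastes or information are outside the model.

For applied work, the results suggest choosing the outcome that people are trying to improve, and varying costs widely enough to switch off the mechanism.

## A. Appendix

A person written $(g,g')$ has $G_i(0)=g$ and $G_i(1)=g'$. The *mirror* of a population exchanges everyone's two profiles. This sends $(\mathrm{AIE}_0,\mathrm{AIE}_1)$ to $(-\mathrm{AIE}_1,-\mathrm{AIE}_0)$.

### A.1 Necessity and sufficiency of the Roy model

*Proof of Theorem 1.* Under (a), each mean $\mathbb E[A(D_i(z),\theta_i)]$ depends only on the distribution of $(\theta_i,G_i(z))$. By (1), the RIE satisfies (b). Clearly (b) implies (c).

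Assume (c). Call a population *balanced* if $(\theta_i,G_i(0))$ and $(\theta_i,G_i(1))$ have the same distribution. Let $\mathcal K$ be the set of points
$$(x,y)=(-\mathrm{AIE}_0,\ \mathrm{AIE}_1)$$
generated by balanced populations. It has four properties.

1. It is convex, because mixtures of balanced populations are balanced.
2. It is invariant under $(x,y)\mapsto(y,x)$, by taking mirrors.
3. Every point has $xy\ge0$. A balanced population is indistinguishable from its mirror, so $xy<0$ would contradict (c).
4. It contains a point $(x_0,y_0)$ with $x_0\ne y_0$.

For the last property, use the trait and profiles in the definition of heterogeneous gains. Give equal weight to $(g,g')$, $(g',g'')$ and $(g'',g)$. This population is balanced, and
$$3(y_0-x_0)=[g(d')-g(d)]-[g''(d')-g''(d)]\ne0.$$

Suppose $x+y$ took both strict signs on $\mathcal K$. By properties 1 and 2, $\mathcal K$ would contain $(a,a)$ and $(-b,-b)$ for some $a,b>0$. Mixing $(x_0,y_0)$ with one of these, if necessary, gives a point with $x+y=0$ and $x\ne y$. This contradicts property 3.

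Hence $x+y$ has one weak sign on $\mathcal K$. After changing the sign of the outcome if necessary, $x+y\ge0$. Property 3 then gives $x\ge0$ throughout $\mathcal K$.

Fix $\theta$. Take any $g_1,\dots,g_k\in\mathcal G$, put $g_{k+1}=g_1$, and let $d_j=\chi(g_j,\theta)$. Equal weights on the people $(g_j,g_{j+1})$ give a balanced population, so
$$\sum_{j=1}^k\big[g_j(d_{j+1})-g_j(d_j)\big]\le0.\tag{7}$$

It remains to apply the Rockafellar–Rochet construction. Fix $g^*\in\mathcal G$, with choice $d^*$. Define $A(d,\theta)$ as the supremum of the sum in (7) over finite sequences with $g_1=g^*$, where $d_j=\chi(g_j,\theta)$ for $j\le k$ and now $d_{k+1}=d$. The supremum is over a non-empty set, so it exceeds $-\infty$.

Let $d=\chi(g,\theta)$, and append $g$ to any sequence ending at $d$. Ending the new sequence at $d^*$ closes a cycle. By (7), $A(d,\theta)\le g(d)-g(d^*)<\infty$. Ending it at any $d'$ instead gives
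$$A(d',\theta)\ge A(d,\theta)+g(d')-g(d).$$
Thus $d$ maximises $g-A(\cdot,\theta)$, which is (a). ∎

### A.2 Necessity under monotonicity

*Proof of Proposition 1.* Write $\Delta(g)=g(1)-g(0)$. Take refuser profiles $r,r'$ and taker profiles $t,t'$. The equally weighted populations
$$\{(r,t),(r',r'),(t',t')\}\quad\text{and}\quad\{(r',t'),(r,r'),(t',t)\}$$
are monotone and indistinguishable. Their natural indirect effects are $(\Delta(r),\Delta(t))/3$ and $(\Delta(r'),\Delta(t'))/3$.

By (b), the closed intervals with endpoints $\Delta(r),\Delta(t)$ intersect pairwise. Compact intervals with this property share a point $\kappa$. So $(\Delta(r)-\kappa)(\Delta(t)-\kappa)\le0$ for all $r,t$. Each group contains a gain different from $\kappa$. Therefore all refusers lie weakly on one side of $\kappa$, and all takers on the other. ∎

### A.3 Uniqueness

*Proof of Theorem 2.* The middle term of (1) has both required properties. Let $\tau$ be any effect that has them, and fix $\theta$. Its direct counterpart is
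$$\sigma(g,g')=g'(\chi(g',\theta))-g(\chi(g,\theta))-\tau(\theta,g,g').$$
This lies between the two natural direct effects, so $\sigma(g,g)=0$.

The equally weighted populations $\{(g,g''),(g',g')\}$ and $\{(g,g'),(g',g'')\}$ are indistinguishable. Hence
$$\sigma(g,g'')=\sigma(g,g')+\sigma(g',g'').\tag{8}$$

Given $g_0,g_1$, put $h=g_1-g_0$, $g_t=g_0+th$ and $d_t=\chi(g_t,\theta)$. For $t<t'$, inequality (1) applied to $(g_t,g_{t'})$ gives $h(d_t)\le h(d_{t'})$. The natural direct effects of that person give the bounds
$$(t'-t)\,h(d_t)\le\sigma(g_t,g_{t'})\le(t'-t)\,h(d_{t'}).$$
Sum over the grid $t=j/n$ and use (8). This places $\sigma(g_0,g_1)$ between the lower and upper Riemann sums of the monotone function $t\mapsto h(d_t)$. The sums differ by $[h(d_1)-h(d_0)]/n$, so
$$\sigma(g_0,g_1)=\int_0^1h(d_t)\,dt.$$
This determines $\sigma$, and hence $\tau$. Averaging gives (2). ∎

### A.4 Identification with an instrument

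*Proof of Theorem 3.* Let $S_{iz}(w)$ be the maximum in IV–1, and put $d=D_i(z,w)$. Since $d$ remains available at $w'$,
$$S_{iz}(w')-S_{iz}(w)\ge[s(w')-s(w)]\,G_i(z,d)-[c(w',d)-c(w,d)].$$
Exchanging $w$ and $w'$ shows that $S_{iz}$ is Lipschitz on $[a,1]$, with a constant that is integrable over people.

At an interior point where $S_{iz}$ is differentiable, divide by $w'-w$ and let $w'$ approach $w$ from each side. This gives
$$S_{iz}'(w)=s'(w)\,G_i(z,D_i(z,w))-\dot c(w,D_i(z,w)).$$
By definition, $s(w)\mathrm{RDE}(w)=\mathbb E[S_{i1}(w)-S_{i0}(w)]$. Integration, Fubini's theorem and random assignment now give
$$\mathrm{RDE}(1)=s(a)\,\mathrm{ATE}(a)-s(a)\,\mathrm{RIE}(a)+\int_a^1\big[s'(w)\mathrm{ATE}(w)-K(w)\big]\,dw.$$
By (1),
$$|\mathrm{RIE}(a)|\le2\,\mathbb E\big[\bar G_i\mathbf 1\{D_i(0,a)\ne D_i(1,a)\}\big].$$
So $s(a)\mathrm{RIE}(a)\to0$ by IV–2, which proves (3). ∎

### A.5 Characterisation of instruments

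*Proof of Theorem 4.*

**Sufficiency.** If $A(d,\theta,1)$ is free of $\theta$, then $\mathrm{RIE}(1)$ is a difference of observed means.

Otherwise, in case (i), take $d,\theta,\theta'$ with $A(d,\theta,1)\ne A(d,\theta',1)$. Condition (6) gives
$$s(w)\big[A(d,\theta,w)-A(d,\theta',w)\big]=A(d,\theta,1)-A(d,\theta',1).$$
Neither factor on the left can vanish. So $s$ is continuously differentiable, and it is positive because $s(1)=1$. By (6), $c$ is continuously differentiable too. Thus IV–1 holds with $C_i=A(\cdot,\theta_i,1)$. With bounded returns, everyone chooses the default for small $w$, so IV–2 holds. Theorem 3 applies.

**Necessity in (i).** Suppose (6) fails at $w=r$, so that $r<1$. Consider vectors indexed by $(d,\theta)$ with $d\ne0$. The vector $A(\cdot,\cdot,1)$ lies outside the span of $A(\cdot,\cdot,r)$ and the indicators of each $d$. Hence there are weights $\lambda(d,\theta)$ with
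$$\sum_\theta\lambda(d,\theta)=0\ \text{ for each }d,\qquad\sum_{d,\theta}\lambda(d,\theta)A(d,\theta,r)=0,\qquad\sum_{d,\theta}\lambda(d,\theta)A(d,\theta,1)=1.\tag{9}$$

For each $(d,\theta)$ and a small $\varepsilon>0$, define three profiles $g^1,g^2,g^3$. Each has $g(0)=-A(d,\theta,r)$. Their gains $g(d)-g(0)$ are, respectively,
$$A(d,\theta,1)-\varepsilon,\qquad A(d,\theta,1)+\varepsilon,\qquad A(d,\theta,r).$$
Give all other mediator values returns so low that they are never chosen. Then:

- $g^1$ always chooses the default;
- $g^2$ chooses $d$ at $w=1$;
- $g^3$ chooses $d$ exactly when $w\ge r$, and $g^3(d)=0$.

Build a population as follows. For each $(d,\theta)$, give mass $\eta|\lambda(d,\theta)|$ to each of the people $(g^1,g^2)$ and $(g^2,g^3)$, with trait $\theta$. Reverse both pairs when $\lambda(d,\theta)<0$. The constant $\eta>0$ makes the total mass one.

The terms in $g^2$ cancel between arms. The treated distribution minus the untreated distribution of traits and profiles is
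$$\eta\sum_{d,\theta}\lambda(d,\theta)\big[\delta_{(\theta,g^3)}-\delta_{(\theta,g^1)}\big].$$
For $w<r$, the profiles $g^1$ and $g^3$ make the same choice and get the same return. For $w\ge r$, the first condition in (9) makes each choice probability equal across arms. The means $\mathbb E[Y_i\mathbf 1\{D_i=d\}]$ are equal too. For $d\ne0$ this holds because $g^3(d)=0$, and for $d=0$ it is the second condition in (9).

Let realised outcomes take the values $\pm B$, for a large $B$, with conditional means $G_i(z,d)$. The moments just compared then determine the distribution of $(D_i,Y_i)$. So the two arms have identical data at every $w$, and the population has the same data as its mirror.

At $w=1$, only people moving between $g^1$ and $g^2$ change their choice. Their gains are within $\varepsilon$ of $A(d,\theta,1)$. By the third condition in (9),
$$\mathrm{AIE}_z(1)=\eta+O(\varepsilon),\qquad z=0,1.$$
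Both effects are positive for small $\varepsilon$, and both are negative in the mirror. By (1), the RIE also differs between the two populations.

**Necessity in (ii).** If $A(d,\theta,1)$ depends on $\theta$, choose $\lambda$ satisfying the first and third conditions in (9). Keep the gains of $g^1$ and $g^2$, but set $g^1(0)=g^2(0)=0$. Let $g^3(d)=0$, with all other returns so low that $g^3$ chooses $d$ at every $w$. This is possible because costs are bounded.

Now $g^1$ always chooses the default, $g^3$ always chooses $d$, and both receive zero. The first condition in (9) makes the arms' data identical. The rest of the argument is unchanged. ∎

### A.6 Natural effects

*Proof of Theorem 5.* Write $D_z=\mathbf 1\{V_z\ge p\}$. Since $\Delta_i(z)=V_z+C_i$ and the cost of take-up is $C_i+p$,
$$\mathrm{AIE}_z(p)-\mathrm{RIE}(p)=\mathbb E\big[(V_z-p)(D_1-D_0)\big].\tag{10}$$

(i) We have $\mathbb E[(V_z-p)D_z]=\int_0^{\pi_z}(Q_z-p)$. The event $D_{1-z}=1$ has probability $\pi_{1-z}$, so
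$$\int_{1-\pi_{1-z}}^1(Q_z-p)\ \le\ \mathbb E\big[(V_z-p)D_{1-z}\big]\ \le\ \int_0^{\pi_{1-z}}(Q_z-p).$$
This gives the bounds. The countermonotone and comonotone couplings of $(V_0,V_1)$ attain the endpoints, and their mixtures attain every value between.

It remains to show that any coupling $\Gamma$ can be approached without changing the data. In the true population, put $k_z(v)=\mathbb E[C_i\mid V_z=v]$ and $\bar k=\mathbb E[C_i]$. Construct a new population in two parts.

- With probability $1-\varepsilon$, draw $(V_0,V_1)$ from $\Gamma$ and set $C_i=\bar k$.
- With probability $\varepsilon$, draw $V_0,V_1$ independently from their marginals and set $C_i=\bar k+[k_0(V_0)+k_1(V_1)-2\bar k]/\varepsilon$.

Set $G_i(z,0)$ equal to its true mean, and $G_i(z,1)=G_i(z,0)+V_z+C_i$. Each $V_z$ keeps its distribution, and $\mathbb E[C_i\mid V_z]=k_z(V_z)$ still holds. Take-up, mean outcomes and the RIE are therefore unchanged at every price. As $\varepsilon\to0$, the right side of (10) tends to its value under $\Gamma$.

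(ii) Put $\bar V=(V_0+V_1)/2$. By (10), the integral in the theorem equals
$$\mathbb E\int_{V_0}^{V_1}(\bar V-p)f(p)\,dp=\mathbb E\int_{V_0}^{V_1}(\bar V-p)\big[f(p)-f(\bar V)\big]\,dp.$$
The last integrand is at most $\ell(p-\bar V)^2$ in absolute value. The expression is therefore bounded in absolute value by $\ell\,\mathbb E|V_1-V_0|^3/12$. Finally, $V_1-V_0=\Delta_i(1)-\Delta_i(0)$. ∎
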